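# The Bayesian Regret Exponent of Restless Bandits with Unobserved States Is 5/12

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider restless bandits whose arms are independent hidden Markov chains with unknown transition and reward functions. The best existing Bayesian regret bounds have order $\sqrt T$. We ask for the optimal rate under a fixed prior, such as a Dirichlet prior, and find that the worst exponent over all problem sizes is $5/12$.

For every prior with bounded density and every $\eta>0$, our algorithm has Bayesian regret $O(T^{5/12+\eta})$ against the optimal belief-based policy. This holds when the system is reset periodically, and also without resets when the arms mix fast enough. No rank or observability condition is imposed. Conversely, there are fixed problem sizes for which every algorithm has regret $\Omega(T^{5/12-\eta})$ under the uniform prior, with or without resets and at every mixing speed. On the same problem with resets, Thompson sampling has regret $\Omega(T^{1/2-\eta})$.

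## 1 Introduction

In a restless bandit, every arm keeps evolving whether or not it is pulled. When the states are hidden, the agent must use the rewards both to track the arms and to learn their dynamics. The TSEETC paper (Anonymous, n.d.) puts Dirichlet priors on these dynamics and combines Thompson sampling with forced exploration. It states a Bayesian regret bound of $\tilde O(\sqrt T)$ and regards this as optimal because of the lower bound of Ortner et al. (2012).

That lower bound uses instances that change with $T$, so it does not apply to a fixed prior. For classical bandits the distinction is large: the minimax regret has order $\sqrt T$, while the Bayesian regret under a smooth prior has order $\log^2T$ (Lai, 1987). Two questions therefore remain. What is the optimal Bayesian regret with unobserved states? Does forced exploration improve on Thompson sampling? Our contributions are as follows.

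**Problem formulation.** We keep the positivity assumptions, the oracle and the Bayesian criterion of the TSEETC paper, and hold the prior fixed as $T$ grows.

**Algorithmic design.** Explore-Certify-Commit (ECC) explores until it can certify that the parameter is far from an explicit algebraic hypersurface. It does not need to know the prior.

**Regret analysis.** We prove upper and lower bounds with exponent $5/12$. We also prove that Thompson sampling alone can miss this rate by a power of $T$, even when its prior is correct and uniform.

## 2 Related Work

**Unknown parameters.** Jung & Tewari (2019) and Jung et al. (2019) prove $\tilde O(\sqrt T)$ Bayesian regret, with and without resets, when pulled arms reveal their states. A smooth prior can give logarithmic regret (Lai, 1987), but it can also leave the rate at $\sqrt T$ (Rusmevichientong & Tsitsiklis, 2010). Lattimore & Szepesvári (2017) show that optimism and Thompson sampling can neglect informative suboptimal actions. Our Theorem 3 exploits that mechanism.

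**Unknown states.** Zhou et al. (2021) obtain $\tilde O(T^{2/3})$ regret by spectral estimation. Square-root bounds are known for average-reward POMDPs with a known observation model (Russo et al., 2025) and for posterior sampling in episodic POMDPs (Tang et al., 2023). We know of no earlier Bayesian bound with exponent below $1/2$ for our model, and no polynomial lower bound under its uniform prior.

The closest statistical work is Abraham et al. (2021). They show that a two-state chain with emission gap $b$ and eigenvalue $\lambda$ is identified through a moment of order $b^3\lambda^2$. Lemma 8 adapts their divergence estimate to adaptively chosen observation times. That singularities govern Bayesian rates is the theme of Watanabe (2009). We also use simultaneous diagonalization, as in Anandkumar et al. (2012), and the monotone-derivative device of Yomdin and Gromov (Gromov, 1987).

## 3 Problem Setting

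There are $N$ independent arms. Arm $i$ has $S_i\ge2$ states, a transition matrix $P^i$, and reward laws $R^i(\cdot\mid s)$ on a finite set $\mathcal R\subset[0,1]$ with $|\mathcal R|\ge2$. At each time the agent pulls one arm and sees only its reward. All chains then move, independently of the action. We call $(N,S_1,\dots,S_N,|\mathcal R|)$ the *sizes* and put $S=\max_iS_i$.

**Assumption 1.** *All entries of $P^i$ are at least a known $\epsilon_1^i\in(0,1/S_i)$.*

**Assumption 2.** *All entries of $R^i$ are at least a known $\epsilon_2\in(0,1/|\mathcal R|)$.*

The parameters $\theta=(P^i,R^i)_i$ form a convex polytope $\Theta$ of dimension $d$. We write $|A|$ for the Lebesgue measure of $A\subset\Theta$. The mixing coefficient is $\rho=\max_i(1-S_i\epsilon_1^i)$.

We study two models.

- In the *continuing model* of the TSEETC paper, the chains start from known laws and are never reset.
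- In the *reset model*, they are drawn from their stationary laws at the start of every episode of fixed length $H\ge2S$, as in the experiments of Jung & Tewari (2019).

Let $V_T^*(\theta)$ be the optimal expected reward of an agent who knows $\theta$ but sees no states. For a prior $Q$, define
$$R_T(\theta)=V_T^*(\theta)-\mathbb E_\theta\sum_{t=1}^Tr_t,\qquad R_T=\int R_T(\theta)\,dQ(\theta).$$
In the continuing model, replacing $V_T^*$ by $T$ times the optimal average reward changes the regret by at most the bias span, a constant. Priors with bounded density include the shifted Dirichlet priors with all parameters at least one.

## 4 The ECC Algorithm

### 4.1 Observable Coordinates

Let $\Phi(\theta)$ list, for each arm $i$, the stationary law of $2S_i$ consecutive rewards. In the reset model, put $f=\Phi$. A *window* is then an episode spent on one arm.

In the continuing model, for $\rho<1/(2S)$, put
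$$M=\lceil4\log T/\log(1/(S\rho))\rceil,\qquad B=T^{3/5}.$$
A *context* $c$ lists the last $M$ arm–reward pairs, or fewer at the start. For an index $j=(c,a,r)$, let $f_j(\theta)$ be the stationary probability that arm $a$ pays $r$ given the observations in $c$. Let $K$ be the number of indices. We use two kinds of experiment.

- A *window* consists of $M$ discarded steps followed by $M+1$ pulls of one arm.
- A *run* consists of $M$ discarded steps followed by a geometric number of steps, of mean $B$, starting from the empty context.

Let $\pi_\theta$ be an optimal stationary policy for a run in the context MDP with probabilities $f(\theta)$, chosen as a function of $f(\theta)$. Let $B\mu_{\theta,j}$ be its expected number of visits to $(c,a)$ in that MDP.

### 4.2 Safe Parameters

We use a set $\mathcal Z\subset\Theta$ that is the zero set of a nonzero polynomial and is invariant under relabeling states. Its *cells* are the connected components of $\Theta\setminus\mathcal Z$.

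In the reset model there are finitely many deterministic episode policies, and their values are rational in $\theta$. We let $\mathcal Z$ be the set where two distinct value functions agree. On each cell, one policy is then optimal throughout. For the continuing model, $\mathcal Z$ is defined in Appendix B.3.

Call $\theta\notin\mathcal Z$ **$\omega$-safe** if every $\vartheta$ with $\|f(\vartheta)-f(\theta)\|_\infty\le\omega$ has a relabeling in the cell of $\theta$. By the triangle inequality, every point within $f$-distance $\omega/2$ of an $\omega$-safe point is $\omega/2$-safe.

### 4.3 Our Algorithm

Choose $\delta_n=L_0n^{-1/2}$ so that the plug-in estimate $\hat f$ from $n$ windows per arm has error at most $\delta_n/2$ with probability $1-O(T^{-2})$. By Hoeffding's inequality, we can take $L_0=C\sqrt{\log T}$ in the reset model and $L_0=C\epsilon_2^{-M}\sqrt{\log T}$ in the continuing model. Put
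$$U_n=\sqrt T/n,\qquad\omega_n=10d\,U_n\delta_n.$$

**Algorithm 1: Explore-Certify-Commit**

1. Let $n$ increase through the powers of two in $[T^{2/5},T^{1/2}]$. Collect $n$ windows per arm and set $\mathcal C=\{\vartheta:\|f(\vartheta)-\hat f\|_\infty\le\delta_n/2\}$. If every member of $\mathcal C$ is $\omega_n$-safe, declare success and leave the loop.
2. *Reset model.* After success, commit to an optimal policy of any member of $\mathcal C$. Otherwise run Exp3 over the episode policies.
3. *Continuing model.* In phases $m=1,2,4,\dots$:
   - For each $j$, choose $\vartheta\in\mathcal C$ maximizing $\mu_{\vartheta,j}$ within a factor two, and play $m$ runs of $\pi_\vartheta$.
   - Delete from $\mathcal C$ every $\vartheta$ for which some $f_j(\vartheta)$ differs from its empirical frequency in the runs by more than $\sqrt{2\log T/N_j}$. Here $N_j$ counts visits to $(c,a)$.

If $\mathcal C$ becomes empty, act arbitrarily.

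## 5 Performance Analysis

### 5.1 Regret Bounds and Discussions

All constants below are independent of $T$, and $T$ is sufficiently large.

**Theorem 1.** *Fix the sizes, $\epsilon_2$ and $\eta>0$. There is $\rho_0>0$ such that, for every prior with bounded density, ECC satisfies*
$$R_T\le CT^{5/12+\eta}$$
*in the reset model for every $\rho$, and in the continuing model for $\rho\le\rho_0$.*

**Theorem 2.** *For every $\eta\in(0,1/6]$ there are sizes, with $N=8$ and $\mathcal R=\{0,1\}$, such that the following holds. Take any $\epsilon_1^i$, any $\epsilon_2\le1/5$, and the uniform prior. Then every algorithm satisfies*
$$R_T\ge cT^{5/12-\eta}$$
*in the reset model, and in the continuing model with uniform initial laws.*

**Theorem 3.** *In the reset model of Theorem 2, let Thompson sampling play in each episode an optimal policy for a posterior sample. Then $R_T\ge cT^{1/2-\eta}$.*

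**Remark 1.** The supremum over sizes of the optimal regret exponent is thus exactly $5/12$ in the reset model. The same holds in the continuing model in the limit $\rho\to0$. Particular sizes may have smaller exponents. The lower bound uses arms with different numbers of states. The constants are very large, and we make no claim of computational efficiency.

**Remark 2.** Theorems 1 and 3 support the TSEETC paper's decision to force exploration. We do not use its regret bound. Its proof sums confidence radii as if the counts grew at every step, whereas they grow only during exploration.

### 5.2 Proof Sketch

**Upper bound.** The main estimate shows that few parameters are unsafe.

**Lemma 1.** *For each $\gamma\in(0,1)$, the parameters that are not $\omega$-safe have measure at most $C(\deg\mathcal Z)^d\omega^{\gamma/3}$.*

With $\sqrt T$ windows, ECC reaches accuracy about $T^{-1/4}$. Only a fraction of about $T^{-1/12}$ of the parameters remains uncertified, and each costs about $\sqrt T$. The product is $T^{5/12}$. In the continuing model the optimal policy may vary within a cell, and a convexity argument bounds the resulting loss on average.

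**Lower bound.** Stationarity lets the agent shift certain pulls in time without changing their value, so some ties between policies survive perturbation of the parameters. We combine six such ties so that the right decision depends on the skewness of one two-state arm. This arm has emission gap about $T^{-1/12}$, an event of probability about $T^{-1/12}$. Learning the sign of its skewness costs order $\sqrt T$, and so does failing to learn it.

## 6 Conclusion

Unobserved states can make the Bayesian regret polynomial even under the uniform prior. The worst exponent is $5/12$ in the regimes of Remark 1, and Thompson sampling alone does not attain it. Whether the upper bound extends to the continuing model at every mixing speed remains open.

## References

K. Abraham, E. Gassiat, Z. Naulet. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2021.

A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

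Anonymous. Online restless bandits with unobserved states. Manuscript, n.d.

P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146, 1987.

Y. H. Jung, M. Abeille, A. Tewari. Thompson sampling in non-episodic restless bandits. arXiv:1910.05654, 2019.

Y. H. Jung, A. Tewari. Regret bounds for Thompson sampling in episodic restless bandit problems. *NeurIPS*, 2019.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 1987.

T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.

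R. Ortner, D. Ryabko, P. Auer, R. Munos. Regret bounds for restless Markov bandits. *ALT*, 2012.

P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. *Math. Oper. Res.*, 2010.

A. Russo, A. M. Metelli, M. Restelli. Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models. *AISTATS*, 2025.

D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.

E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, 2006.

D. Tang, D. Ye, R. Jain, A. Nayyar, P. Nuzzo. Posterior sampling-based online learning for episodic POMDPs. arXiv:2310.10107, 2023.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 1993.

X. Zhou, Y. Xiong, N. Chen, X. Gao. Regime switching bandits. *NeurIPS*, 2021.

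## A Table of Notations

| Notation | Description |
|---|---|
| $f(\theta)$ | Observable coordinates |
| $\mathcal Z$ | Hypersurface defining the cells |
| $\delta_n,\ \omega_n$ | Confidence diameter and safety radius |
| $M,\ B,\ K$ | Context length, mean run length, number of indices |
| $\mu_{\theta,j}$ | Normalized occupancy of $\pi_\theta$ |
| $m,\ v,\ \kappa,\ \lambda$ | Mean, variance, skew and eigenvalue of the target arm (Appendix C) |

## B Proof of Theorem 1

Assume $\eta<1/10$. In the reset model, $\lesssim$ hides constants and powers of $\log T$. In the continuing model it also hides $C_0^M$, where $C_0$ depends only on the sizes and $\epsilon_2$. For small $\rho_0$, every hidden factor is $O(T^{\eta/2})$.

In the continuing model, Proposition 1 shows that truncating the history to a context changes each reward probability by $O(T^{-4})$. The discarded steps bring the chains equally close to stationarity. At a cost of $O(1)$ regret, we may therefore treat windows and runs as independent, with runs governed by $f(\theta)$. Failures of the confidence statements also cost $O(1)$.

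### B.1 The Total Regret

For the first value of $n$, let $A_n=\Theta$. For later values, let $A_n$ be the set of parameters that are not $6\omega_n$-safe. If exploration ends at such an $n$, the test failed at $n/2$. Hence $\theta$ is not $2\omega_{n/2}$-safe, and $\theta\in A_n$.

Let $A_n^+$ be the set of points within $f$-distance $\omega_n$ of $A_n$. Except for the first $n$, these points are not $12\omega_n$-safe. We claim that
$$\text{the event that exploration ends at }n\text{ contributes}\ \lesssim n|A_n^+|\ \text{ to }R_T.\tag{1}$$
Since $\deg\mathcal Z\lesssim1$, Lemma 1 then gives
$$R_T\lesssim T^{2/5}+\sum_{n\le\sqrt T}n\big(\sqrt T\,n^{-3/2}\big)^{\gamma/3}\lesssim T^{1/2-\gamma/12}.$$
Taking $\gamma$ near one proves the theorem.

Exploration costs $\lesssim n$. In the reset model, success yields an optimal policy. Without success, $n\ge\sqrt T/2$ and Exp3 costs $O(\sqrt T)$ (Auer et al., 2002). This proves (1) for the reset model. The rest of this appendix treats the continuing model.

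### B.2 Runs and Elimination

Let $BJ_\pi(\theta)$ be the expected reward of a run of $\pi$, and let $J=\max_\pi J_\pi$. Let $h$ be the optimal value function on contexts, with discount $1-1/B$. Contexts are full after $M$ steps, and any full context can be reached in expected time at most $M\epsilon_2^{-M}$. Hence $\operatorname{span}(h)\lesssim1$.

By the Bellman equation, the expected reward of a step is
$$h(c_t)-\mathbb Eh(c_{t+1})+J(\theta)-\mathrm{gap}_t$$
up to an error $\lesssim1/B$, where $\mathrm{gap}_t\ge0$ is the Bellman gap. Sum this identity for the oracle and for the learner, who starts $O(T/B)$ runs in expectation. The regret after exploration is at most the expected sum of gaps plus a term $\lesssim T/B\le n$.

A complete run of $\pi$ has expected gap sum $B(J-J_\pi)(\theta)$, and truncation only lowers it. Phases with $mB>8T$ are reached with negligible probability.

**Lemma 2.** *For each $\vartheta$ there are numbers $|G_j|\lesssim1$ such that, whenever $\Delta f=f(\theta)-f(\vartheta)$ satisfies $\|\Delta f\|_\infty\le\epsilon_2/K$,*
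$$\Big|J_{\pi_\vartheta}(\theta)-J(\vartheta)-\sum_j\mu_{\vartheta,j}G_j\Delta f_j\Big|\lesssim\|\Delta f\|_\infty\sum_j\mu_{\vartheta,j}|\Delta f_j|.$$

*Proof.* Let $\mu'$ be the occupancy of $\pi_\vartheta$ under $\theta$. Telescoping the Bellman equation of $\vartheta$ gives
$$J_{\pi_\vartheta}(\theta)-J(\vartheta)=\sum_j\mu_j'G_j\Delta f_j,$$
where $G_j$ is the reward plus the discounted, centered value of the next context. The occupancy is the stationary law of the chain that restarts with probability $1/B$. Since $f_j\ge\epsilon_2$, Proposition 2 shows that $\mu'_j$ and $\mu_{\vartheta,j}$ agree within a factor $(1+\|\Delta f\|_\infty/\epsilon_2)^{2K}$. The claim follows. ∎

The condition on $\Delta f$ holds in every use below, because $K\omega_n\lesssim T^{-1/10}$.

**Lemma 3.** *With probability $1-O(1/T)$, at the start of every phase $m$,*
$$\mu_{\xi,j}\,|f_j(\vartheta)-f_j(\theta)|\le\delta\qquad\text{for all }\xi,\vartheta\in\mathcal C\text{ and all }j,$$
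*where $\delta=L_1\sqrt T/(mB)$ and $1\le L_1\lesssim1$.*

*Proof.* For $m=1$, use $\delta_n\lesssim T^{-1/5}$. Now consider a completed phase $m$, and let $\bar\mu_j=\sup_{\mathcal C}\mu_{\xi,j}$ at its start. By the proof of Lemma 2, the visit count $X$ of a run assigned to $j$ has $\mathbb EX\ge cB\bar\mu_j$. The geometric run length gives $\mathbb EX^2\le2B\,\mathbb EX$.

By the lower-tail bound for sums of nonnegative variables, $N_j\ge cmB\bar\mu_j/2$ except with probability $e^{-c'm\bar\mu_j}$. If $m\bar\mu_j\ge C\log T$, elimination therefore ensures $\bar\mu_j|\Delta f_j|\lesssim(mB)^{-1/2}$. Otherwise $\bar\mu_j|\Delta f_j|\lesssim\delta_n/m$. Both bounds are $\lesssim\sqrt T/(2mB)$. ∎

Fix a phase. For $\vartheta\in\mathcal C$, Lemmas 2 and 3 give
$$J(\theta)-J_{\pi_\vartheta}(\theta)\le[J(\theta)-J_{\pi_\theta}(\vartheta)]+[J(\vartheta)-J_{\pi_\vartheta}(\theta)]\lesssim\delta.$$
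So each phase costs $\lesssim\sqrt T$. This proves (1) when certification fails. After success we need to gain a factor $U=U_n$.

### B.3 Averaging over a Cell

The $f_j$ are rational functions of degree $O(M)$, with derivatives $\lesssim1$. For a set $I$ of $d$ indices, let $\Delta_I$ be the Jacobian determinant of $f_I$. Some $\Delta_I$ is not identically zero, because Lemmas 9 and 10 show that $f$ is generically finite-to-one.

For each $I$ with $\Delta_I\not\equiv0$, let $\partial_a$, $a\in I$, denote differentiation in the local coordinates $f_I$. Include the following in $\mathcal Z$, omitting equations that hold identically:

- the boundary of $\Theta$ and the set $\{\Delta_I=0\}$;
- the sets $\{\Delta_I=\pm2^u\}$ and $\{\partial_af_j=\pm2^u\}$, for integers $|u|\le(d+1)\log_2T$;
- the sets $\{\partial_a^2\partial_bf_j=0\}$;
- further hypersurfaces that make $f_I$ injective on each cell.

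For the last item, apply Proposition 3 to $\{(f_I(\theta),\theta):\theta\in\Theta,\ \Delta_I(\theta)\ne0\}$. Its fibers over the first $d$ coordinates are finite, so each cylindrical piece is a graph over them. Project the pieces to $\Theta$ and include the zero sets of the polynomials defining the projections.

Finally, close $\mathcal Z$ under relabeling. Then $\deg\mathcal Z\lesssim1$.

Let $\Lambda(\theta)$ be the supremum of $J(\theta)-J_{\pi_\vartheta}(\theta)$ over all $\vartheta$ such that, for every $j$,
$$w_j|f_j(\vartheta)-f_j(\theta)|\le1,\qquad w_j=\max\{1/\delta_n,\ \mu_{\theta,j}/\delta,\ \mu_{\vartheta,j}/\delta\}.$$
By Lemma 3, $\Lambda(\theta)$ bounds the loss of every policy played in the phase.

**Lemma 4.** *The integral of $\Lambda$ over the $\omega_n$-safe points of $A_n$ is $\lesssim\delta|A_n^+|/U$.*

*Proof.* **Coordinates.** Fix such a $\theta$ and an admissible $\vartheta$, relabeled into the cell of $\theta$. Round each $w_j\in[1,T]$ down to a power of two. Choose $I$ to maximize $|\Delta_I(\theta)|\prod_{a\in I}w_a$, and use $y=(w_af_a)_{a\in I}$ as coordinates on the cell. Then $\|y_\vartheta-y_\theta\|_\infty\le1$. Cramer's rule gives
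$$|\partial f_j/\partial y_a|\le1/w_j\tag{2}$$
at $\theta$. The level sets in $\mathcal Z$ extend (2) to the whole cell.

By (2), a path of sup-norm length $3U$ in $y$ moves $f$ by at most $6dU\delta_n<\omega_n$. The points within $f$-distance $\omega_n$ of $\theta$ form a compact set disjoint from $\mathcal Z$. Hence every segment of that length from $y_\theta$ lifts to the cell, and the coordinates cover the cube of radius $3U$ about $y_\theta$.

The derivative $\partial^2f_j/\partial y_a\partial y_b$ is monotone in $y_a$. Integrating it over an interval of length $U$ and using (2) gives
$$|\partial^2f_j/\partial y_a\partial y_b|\le2/(w_jU)\tag{3}$$
on the cube of radius $2U$. The preimage of this cube has volume at most $|\Theta|$, so $|\Delta_I|\ge cT^{-d}$ somewhere in the cell. Also $|\Delta_I|\lesssim1$. The level sets in $\mathcal Z$ therefore make $|\Delta_I|$ constant within a factor two on the cell.

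**A convex envelope.** Let $\square$ be the cube of the grid of side $U$ that contains $y_\theta$, and let $y_0$ be its center. For $\xi\in\{\theta,\vartheta\}$, Lemma 2, (2) and (3) give an affine function $l_\xi$ of slope $\lesssim\delta$ with
$$|J_{\pi_\xi}-l_\xi|\le\Gamma|y-y_\xi|^2\quad\text{on }3\square.$$
Here $\Gamma\lesssim\delta/U$ can be chosen uniformly, since $\delta_n\le1/U$. Consequently
$$\tilde l_\xi=l_\xi+\Gamma(|y-y_0|^2-|y-y_\xi|^2)$$
is an affine minorant of $J+\Gamma|y-y_0|^2$ on $3\square$, touching it at $y_\xi$. Its slope is at most $L_2\delta$ for a uniform $L_2\lesssim1$.

Let $F$ be the supremum of all affine minorants with this slope bound. It is convex and $L_2\delta$-Lipschitz on $\mathbb R^d$. It depends only on $I$, $w_I$, the cell and $\square$. We have
$$J(\theta)-J_{\pi_\vartheta}(\theta)\le F(y_\theta)-\tilde l_\vartheta(y_\theta)\le\sum_a\big[F(y_\theta+2de_a)+F(y_\theta-2de_a)-2F(y_\theta)\big].\tag{4}$$
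For the second inequality, subtract a supporting affine function so that $F\ge F(y_\theta)=0$. Since $\tilde l_\vartheta$ supports $F$ at $y_\vartheta$, the middle term is at most $F(2y_\vartheta-y_\theta)$. That point lies in the convex hull of the points $y_\theta\pm2de_a$.

**Integration.** The right side of (4) telescopes along coordinate lines, so its integral over $\square$ is at most $CL_2\delta U^{d-1}$. The Jacobian is constant within a factor two, so its average over the preimage of $\square$ is $\lesssim\delta/U$. For fixed $(I,w_I)$, these preimages are disjoint subsets of $A_n^+$. There are $\lesssim1$ choices of $(I,w_I)$. ∎

After success, each phase thus contributes $\lesssim mB\delta|A_n^+|/U\lesssim n|A_n^+|$. This proves (1) and Theorem 1. ∎

## C Proofs of Theorems 2 and 3

### C.1 The Instance

**Slots.** For $g=0,\dots,5$, let the pairs $(e_g,l_g)$ be
$$(0,9),\ (1,5),\ (2,16),\ (6,19),\ (10,11),\ (13,22).$$
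Put $M_g=l_g-e_g$ and $D_g=100\cdot3^g$. The *cash slots* of $g$ are $e_g+D_g+\{0,M_g,2M_g\}$. Let $\mathcal L$ consist of the twelve paired slots and the eighteen cash slots. A sum of two powers of three is never a power of three. So if $s,t\in\mathcal L$ and $t-s\in\{D_g,D_g+M_g\}$, then $t$ is a cash slot of $g$.

**Constants.** Choose an odd $k\ge\max(7,1/\eta)$. Put $n_0=1+k\max\mathcal L$ and $\beta=\eta/(24\cdot4^{n_0+1})$. Choose $\ell\ge2n_0$ with
$$\beta\lfloor\ell/(2n_0+2)\rfloor\ge3,\qquad2520\,\ell\,2^{-\ell}\le2^{-n_0}/20.\tag{5}$$
These choices will fix the sizes. A small constant $\alpha>0$ is chosen afterwards.

**Register arms.** Let $\phi(x_1,\dots,x_n)=\sum_I\hat\phi_I\prod_{j\in I}x_j$ be multi-affine. The register arm for $\phi$ has states $(z_0,\dots,z_n)\in\{\pm1\}^{n+1}$. With probability $\nu$ it shifts and inserts a fresh fair $z_0$. Otherwise it redraws the whole state uniformly. We take $\nu>0$ small enough that Assumption 1 holds strictly. The arm pays 1 with probability
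$$\frac12+\frac{z_0}4+\alpha\sum_I\hat\phi_I\,2^{|I|}\nu^{-\max I}\prod_{j\in I}z_j,\qquad\max\emptyset=0.$$

For a given arm, let $x_t=2r_t-1$ if it was pulled at time $t$, and let $x_t=0$ otherwise. Times before the start or the latest reset also have $x_t=0$. The arm's *payoff* at time $t$ is $\phi(x_{t-1},\dots,x_{t-n})$.

We use eight arms.

- **Six helpers.** Helper $g$ is a register arm with $n=n_0$ and payoff $\psi(x_{t-kD_g},x_{t-k(D_g+M_g)})$, where $\psi(x,y)=x+y-\frac25(1+xy)$.
- **The default arm.** This is a register arm with $n=2\ell+n_0$ and payoff $20-21\sum_{j\in\mathcal L}\mathrm{Mk}(t-1-kj)$, where
$$\mathrm{Mk}(u)=\prod_{s=u-2\ell+1}^{u-\ell}\frac{1+x_s}2\prod_{s=u-\ell+1}^{u}\frac{1-x_s}2.$$
- **The target arm.** It has two states, stationary law $(p,1-p)$, second eigenvalue $\lambda$, and means $m+(1-p)b$ and $m-pb$. Its payoff is defined to be zero.

Let $\Theta_0$ be the set where the register parameters are within $\alpha^2$ of those above, $|m-\frac12|,|b|,|\lambda|\le\alpha^2$, and $p$ lies in a fixed closed subinterval of $(\epsilon_1^{\rm target},\frac12)$.

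**Lemma 5.** *On $\Theta_0$, after any observations, each arm pays 1 with conditional probability $\frac12+\alpha\cdot\mathrm{payoff}+O(\alpha^2)$.*

*Proof.* This is immediate for the target. For a register arm with $\alpha=0$, the newest bits are independent of one another and of the redraw times. Each has posterior mean $x_s/2$. The bit at lag $j$ survives with probability $\nu^j$, and otherwise is an independent, unobserved fair sign. So $\prod_{j\in I}z_j$ has posterior mean $\nu^{\max I}\prod_{j\in I}(x_{t-j}/2)$, and $z_0$ has mean zero.

Condition on the state $n+1$ steps earlier, if there is one. Restoring $\alpha$ changes the likelihood of the intervening observations by a factor $1+O(\alpha)$ and leaves the current $z_0$ fair. Perturbing the parameters within $\Theta_0$ adds $O(\alpha^2)$. ∎

### C.2 Nearly Optimal Behavior

A *marker ends at $u$* if $\mathrm{Mk}(u)=1$. The times $u+1+kj$, $j\in\mathcal L$, are then *active*, and we identify them with their slots. A pull of a non-default arm at an inactive time is *wasteful*. Markers cannot overlap, so distinct active times are at least $k$ apart.

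A *plan* is a deterministic policy for the $\ell$ steps after a marker. It is *regular* if on every history it does the following:

- it pulls helper $g$ at exactly one of $e_g,l_g$;
- it pulls helper $g$ at each of its cash slots where the payoff is positive;
- it pulls the target at all other active times, and the default arm at inactive times.

The regret is the expected sum of the Bellman gaps of the finite-horizon problem. The *loss* of a plan is its expected gap sum.

**Lemma 6.** *For small $\alpha$, uniformly on $\Theta_0$, a wasteful pull has gap at least $\alpha$, and an irregular plan has loss at least a constant $c_0>0$.*

*Proof.* **Comparing values.** Take two observation records at the same time. Run the optimal policy for the first on data generated from the second, updating both filters. Telescoping the Bellman equation bounds the difference of optimal values by
$$(1+\Sigma)\,\mathbb E\sum_t|p_t-p_t'|.$$
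Here $p_t,p_t'$ are the two predictions for the pulled arm, and $\Sigma\le T$ is the largest value difference between records at a common time.

Each summand is $O(\alpha)$ by Lemma 5, and the summands decay geometrically by Proposition 1. The sum is therefore $O(\alpha\log(1/\alpha))$, which forces $\Sigma\le1$. Using Lemma 5 again,
$$\text{value difference}\le2\alpha\mathcal D+O(\alpha^2\log(1/\alpha)).\tag{6}$$
Here $\mathcal D$ is the largest expected total absolute difference of future payoffs over all policies, computed with fair future signs.

**Wasteful pulls.** At an inactive time, the marker sum in the default payoff is at most $1/2$. Indeed, a single nonzero term is at most $1/2$. Two nonzero terms prescribe opposite signs in at least $k$ positions, which must be unobserved, and then the sum is at most $30\cdot2^{-k}$. So the default payoff is at least $9.5$, and its observation has nonnegative value.

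Any other arm has payoff at most $6/5$. Compared with no observation, its observation changes at most two future payoffs, each by at most $7/5$. By (6), the gap is at least $\alpha$.

**Irregular plans.** A plan that is ever wasteful has loss at least $\alpha3^{-\ell}$. Consider the other plans, first with fair signs. Inactive times pay 20, and the default arm pays $-1$ at active times.

For helper $g$, let $\Psi$ be the sum of the positive parts of its three cash payoffs, evaluated on the signs seen so far. Initially $\Psi=0$, and its final value bounds the helper's total cash payoff. We have
$$\psi(0,0)=-\tfrac25,\quad\psi(1,0)=\tfrac35,\quad\psi(-1,0)=-\tfrac75,\quad\psi(1,1)=\tfrac65,\quad\psi(1,-1)=0,\quad\psi(-1,-1)<0.$$
So revealing an argument raises a term of $\Psi$ by $3/10$ in expectation if its other argument is unobserved, and by zero otherwise.

A pull outside the helper's cash slots pays $-2/5$. Only $e_g$ and $l_g$ affect two terms, and they share one. Hence at most one such pull has net gain $1/5$, and every other has net gain at most $-1/10$. After a single such pull, a wrong cash decision costs at least $2/5$. Regular plans are therefore optimal, and any other plan loses at least $2^{-n_0}/10$ in expected payoff.

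It remains to compare continuation values at time $u+\ell$. The helpers' future payoffs no longer depend on the plan. The terms $\mathrm{Mk}(u')$ vanish for $u<u'<u+2\ell$, and do not involve the plan for $u'\ge u+3\ell$. Each of the remaining $\ell$ terms has at least $\ell$ future factors of conditional mean $1/2$. Thus $\mathcal D\le2\cdot21\cdot30\,\ell2^{-\ell}$. By Lemma 5, (5) and (6), the loss is at least $\alpha2^{-n_0}/20-o(\alpha)$. ∎

### C.3 A Decision Determined by Skewness

Fix $\alpha$ as in Lemma 6. For $\lambda<0$, put
$$v=p(1-p)b^2,\qquad\kappa=(1-2p)b,\qquad q=-\lambda^k>0.$$
For $\sigma\in(0,1/12]$ and a small constant $c_1$, let $\mathcal A_\sigma\subset\Theta_0$ be the set where the helpers' transition matrices are within $T^{-\beta}$ of their base values, $\lambda<0$, and
$$T^{-\sigma}\le b\le2T^{-\sigma},\qquad c_1/2\le b^3q^2\sqrt T\le c_1.$$
On this set $cT^{-1/4}\le q\le T^{-1/8}=o(b)$. Counting the constrained coordinates gives
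$$|\mathcal A_\sigma|\ge cT^{-\sigma-1/(4k)-6\cdot4^{n_0+1}\beta}\ge cT^{-\sigma-\eta/2}.\tag{7}$$
Let $\theta^-$ be $\theta$ with $b$ replaced by $-b$. This map preserves measure.

Let $z$ be the target's predicted mean minus $m$. Its centered state mean $Y$ satisfies $Y^2=v+\kappa Y$. So after a pull with prediction $z$ and reward $r$, the prediction $z'$ made $t$ steps later satisfies
$$\mathbb E[z';r=1]=\lambda^t\big(v+(m+\kappa)z\big),\qquad\mathbb E[z';r=0]=-\lambda^t\big(v-(1-m-\kappa)z\big).\tag{8}$$

**Lemma 7.** *Let $\theta\in\mathcal A_\sigma$. A plan that does not pull the target at slot 0 has loss at least $cT^{-1/2}$ under $\theta$. A plan that does has loss at least $cT^{-1/2}$ under $\theta^-$.*

*Proof.* By Lemma 6, it suffices to compare regular plans.

The $(n_0+1)$-th power of a helper's base kernel is uniform. For the perturbed kernel, this power has Dobrushin coefficient $O(T^{-\beta})$. By (5) and $|\lambda|\le T^{-1/(8k)}$, all non-default beliefs are within $O(T^{-3})$ of stationarity at both ends of the plan. All regular plans pull the default arm at the same times. Their default rewards and expected continuation values therefore agree up to $O(T^{-2})$.

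Subtract $m$ from every active reward. The choice between $e_g$ and $l_g$ is independent of helper $g$. If that helper is first pulled at time $s$, it contributes
$$\mathbb E\big[r_s-m+r_s(r_{s+kD_g}+r_{s+k(D_g+M_g)}-2m)\big].$$
By stationarity, this is the same for both choices up to $O(T^{-3})$. Only the sum of $z$ over the target's pulls remains.

By (8), $z=O(vq^3)$ once three slots have passed since the last target pull. Up to this error, we may treat the target as stationary at the start of each group $\{0,1,2\}$, $\{5,6\}$ and $\{9,10,11,13\}$. Slots 16, 19 and 22 contribute zero. So do the cash slots, where the decisions ignore the target's new rewards. Thus the choices at slots 2, 6 and 13 are each worth $z_+=\max(z,0)$. Write $z_-=\max(-z,0)$. All values below hold up to $O(vq^3)$.

*Pairs 1, 2 and 3.* Let $z$ be the prediction at slot 1. By (8), pulling the target there is worth $z+q(v-(1-m-\kappa)z)$. Postponing to slot 5 is worth $qz_-+qv$. The better value is
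$$qv+\big(1-q(1-m-\kappa)\big)z_++qz_-.$$
If the target was pulled at slot 0, then $\mathbb Ez_+=\mathbb Ez_-=qv$, and the expected value is $2qv+(m+\kappa)q^2v$. Otherwise it is $qv$.

*Pairs 4 and 5.* Let $z$ be the prediction at slot 10. Pulling the target there is worth $z$. Postponing to slot 11 is worth $-qz+q^2v$. If the target was pulled at slot 9, then $z=qv/(1-m)$ with probability $1-m$, and $z=-qv/m$ otherwise. The expected value is then $qv+(1+m)q^2v$. If it was not pulled at slot 9, the value is $q^2v$.

The target is pulled at exactly one of slots 0 and 9. Adding the two parts, the best value with slot 0 exceeds the best value with slot 9 by
$$\kappa vq^2+O(vq^3).$$
Since $q=o(b)$ and $|\kappa|vq^2\asymp T^{-1/2}$, the lemma follows. ∎

### C.4 The Information Bound

Let $N_w$ be the number of wasteful pulls.

**Lemma 8.** *For any algorithm and any $\theta\in\mathcal A_\sigma$,*
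$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^-})\le C\big(b^2+Tb^6q^4+b^6\,\mathbb E_\theta N_w\big).$$

*Proof.* Let $z_i,\tilde z_i$ be the predictions at the $i$-th target pull under $\theta,\theta^-$. Let $t_i$ be the time to the next target pull, with $t_0=\infty$ and $t_i=\infty$ across a reset. By (8),
$$z_{i+1}=\lambda^{t_i}\frac{z_i+\zeta_i(v+\kappa z_i)}{1+\zeta_iz_i},\qquad\zeta_i\in\Big\{\frac1m,-\frac1{1-m}\Big\}.$$
The same recursion holds for $\tilde z_i$ with $-\kappa$. Hence
$$|z_{i+1}|\le|\lambda|^{t_i}(2|z_i|+4v),\qquad|z_{i+1}-\tilde z_{i+1}|\le|\lambda|^{t_i}\big(2|z_i-\tilde z_i|+8|\kappa z_i|\big).$$
Starting from $|z_1|,|\tilde z_1|\le b$, induction gives $|z_{i+1}|\le Cb^2|\lambda|^{t_i}+b2^{-i}$, and then
$$|z_{i+1}-\tilde z_{i+1}|\le Cb^3|\lambda|^{t_i+t_{i-1}}+Cb2^{-i}.$$
Unless one of the pulls $i-1,i,i+1$ is wasteful, $t_i+t_{i-1}\ge2k$. Each target pull contributes at most $C(z_i-\tilde z_i)^2$ to the divergence, and other pulls contribute zero. Summing proves the claim. ∎

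### C.5 Completing the Proofs

We first show that, for small $c_1$ and $\theta\in\mathcal A_\sigma$,
$$b^6\,\mathbb E_\theta N_w\le c_1^2\quad\Longrightarrow\quad R_T(\theta)+R_T(\theta^-)\ge c\sqrt T.\tag{9}$$
Under the hypothesis, Lemma 8 and Pinsker's inequality bound the total variation distance by $3^{-3\ell}/2$.

There are $\Omega(T)$ disjoint blocks of length $4\ell$ that cross no reset. Fix one. Let $E$ be the event that its first $2\ell$ rewards are 1 and its next $\ell$ rewards are 0. Then $\mathbb P_\theta(E)\ge3^{-3\ell}$.

On $E$, no marker ends in the first $3\ell-1$ steps, so steps $\ell+1,\dots,3\ell$ are inactive. Hence either a wasteful pull occurs or a marker ends at step $3\ell$. Let $E'\subset E$ be the event that this marker occurs and the target is pulled next. By Lemmas 6 and 7, the block contributes at least
$$cT^{-1/2}\big(\mathbb P_\theta(E\setminus E')+\mathbb P_{\theta^-}(E')\big)\ge cT^{-1/2}\,3^{-3\ell}/2$$
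to the sum of the two regrets. Summing over blocks proves (9).

**Proof of Theorem 2.** Take $\sigma=1/12$. If the hypothesis of (9) fails, then $R_T(\theta)\ge\alpha\mathbb E_\theta N_w\ge c\sqrt T$. So the conclusion of (9) holds throughout $\mathcal A_\sigma$. Integrate it and apply (7). ∎

**Proof of Theorem 3.** We bound $N_w$ by the confidence argument of Russo & Van Roy (2014). Give an episode policy used $n$ times the width $H\sqrt{2\log T/n}$, which is infinite for $n=0$. In any episode, with probability $1-O(1/T)$, all policy values under $\theta$ lie within their widths of the empirical means. The same holds for the sample $\vartheta$, which has the same joint law with the history.

On these events, the episode's regret is at most twice the sum of the widths of the optimal policies for $\theta$ and $\vartheta$. The two widths have the same distribution. The played policy has width above a fixed constant in only $O(\log T)$ episodes.

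On $\Theta_0$, a policy that is ever wasteful has episode regret at least $\alpha3^{-H}$. Therefore
$$\int_{\Theta_0}\mathbb E_\theta N_w\,d\theta=O(\log T).$$
Take $\sigma=\eta/2$. Then $|\mathcal A_\sigma|\ge cT^{-\eta}$, and $b^{-6}\ge cT^{3\eta}$ on $\mathcal A_\sigma$. By Markov's inequality, the hypothesis of (9) holds on at least half of $\mathcal A_\sigma$. Integrating gives $R_T\ge cT^{1/2-\eta}$. ∎

## D Technical Results

**Proposition 1** (Birkhoff contraction; Seneta, 2006). *If the entries of a positive transition matrix have ratios at most $\Gamma$, a filter step has image of Hilbert diameter at most $2\log\Gamma$ and contracts the Hilbert metric by $(\Gamma-1)/(\Gamma+1)$.*

Under Assumption 1 with $\rho\le1/2$, this factor is at most $S\rho$.

**Proposition 2** (O'Cinneide, 1993). *If two irreducible chains on at most $K$ states agree entrywise within a factor $\Gamma$, their stationary laws agree entrywise within $\Gamma^{2K}$.*

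**Proposition 3** (Basu et al., 2006). *In a fixed number of variables, a semialgebraic set has a cylindrical decomposition whose pieces, and their coordinate projections, are defined by polynomials of number and degree polynomial in those of the input.*

**Proposition 4** (Wongkew, 1993). *Within a fixed ball of $\mathbb R^d$, the $x$-neighborhood of the zero set of a nonzero polynomial of degree $D$ has volume at most $CD^dx$.*

The next two lemmas concern one arm, say with $S$ states. Fix a reward $r_*$ and put $u_s=R(r_*\mid s)$ and $g=\min_{s\ne s'}|u_s-u_{s'}|$. With $P^*$ the time reversal of $P$, define
$$G^+=[\mathbf1,Pu,\dots,P^{S-1}u],\qquad G^-=[\mathbf1,P^*u,\dots,(P^*)^{S-1}u].$$

**Lemma 9.** *Suppose that $\sigma_{\min}(G^\pm)\ge\tau$ and $g\ge C_1\tau$, for a large constant $C_1$. If $\|\Phi(\theta')-\Phi(\theta)\|_\infty\le\tau^3$, then after relabeling $\theta'$,*
$$\|u'-u\|\le C\tau,\qquad\|\theta'-\theta\|\le C\tau/g.$$

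*Proof.* Let $\pi$ be the stationary law, $L=(G^-)^\top\operatorname{diag}(\pi)$ and $D_r=\operatorname{diag}R(r\mid\cdot)$. For each $A\in\{I,P,D_r\}$, the entries of $LAG^+$ are probabilities of events involving $2S$ consecutive rewards. Put $X=(G^+)'(G^+)^{-1}$. Then
$$L^{-1}L'A'X=A+O(\tau).$$
The case $A=I$ shows that $X$ is invertible and that $X^{-1}A'X=A+O(\tau)$ in every case. The first columns of $G^+$ and $(G^+)'$ give $X\mathbf1=\mathbf1$.

Take $A=D_{r_*}$. Gershgorin's theorem gives $|u_s'-u_s|\le C\tau$ after relabeling. Row $X_s$ is a left eigenvector of $D_{r_*}+O(\tau)$ with eigenvalue $u'_s$, so $|X_{st}|\le C\|X_s\|\tau/g$ for $t\ne s$. With $X\mathbf1=\mathbf1$, this yields $X=I+O(\tau/g)$. The remaining choices of $A$ finish the proof. ∎

**Lemma 10.** *Fix $u$ with $g>0$, and fix $\gamma\in(0,1)$. The transition matrices with $\min_\pm\sigma_{\min}(G^\pm)<gx$ have measure at most $Cx^\gamma$.*

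*Proof.* Put $n=S-1$. Let $\bar P$ be the operator induced by $P$ on $\mathbb R^S/\mathbb R\mathbf1$. The image of $u$ in this quotient has length at least $g/\sqrt2$. Let $e$ be its direction. The matrix $G^+$ is block triangular with bounded entries, so
$$\sigma_{\min}(G^+)\ge cg\,\big|\det[\bar Pe,\dots,\bar P^ne]\big|.$$
The map $P\mapsto\bar P$ is an affine surjection from matrices with unit row sums. The induced measure of $\bar P$ is therefore dominated by a constant times the law of a standard Gaussian matrix $Y$.

Successive Householder reflections fixing $e$ put $Y$ in upper Hessenberg form with independent entries. They are standard normal on and above the diagonal, and $h_j\sim\chi_{n-j}$ below it. Thus
$$\big|\det[Ye,\dots,Y^ne]\big|=|\det Y|\prod_{j<n}h_j^{n-j}.$$
The $j$-th leading minor equals $Y_{jj}$ times the previous one, plus terms free of $Y_{jj}$. Also $\sup_c\mathbb E|Y_{jj}+c|^{-\gamma}<\infty$. Integrating the diagonal in reverse order gives $\mathbb E[|\det Y|^{-\gamma}\mid h]\le C$. Moreover $\mathbb Eh_j^{-\gamma(n-j)}<\infty$. Markov's inequality proves the bound for $G^+$.

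Time reversal is a smooth involution of the positive stochastic matrices. It is bi-Lipschitz on compact sets, so the same argument applies to $G^-$. ∎

**Proof of Lemma 1.** In both models $\|\Phi-\Phi'\|_\infty\le2S\|f-f'\|_\infty$. Put $\tau=(2S\omega)^{1/3}$, which we may assume is small. Discard the parameters for which some arm has gap $g_i<C_1\tau$. They have measure $O(\tau)$.

Split the rest into $O(\log^N(1/\tau))$ pieces by fixing, for each arm, a dyadic scale $a_i\le g_i<2a_i$ and a pair of states attaining $g_i$. In one piece, discard the parameters with $\sigma_{\min}(G_i^\pm)<\tau$ for some $i$. By Lemma 10, their measure is at most
$$C\sum_ia_i(\tau/a_i)^\gamma\le C\tau^\gamma.$$

Let $\theta$ be a remaining point, and let $\theta'$ be within $f$-distance $\omega$, relabeled as in Lemma 9. Change coordinates linearly by stretching the minimizing difference $u_s-u_{s'}$ of each arm $i$ by $1/a_i$, keeping complementary coordinates fixed. The piece stays in a fixed ball. By the two bounds of Lemma 9, $\theta'-\theta$ has length at most $C\tau/\min_ia_i$ in the new coordinates.

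If $\theta$ is not $\omega$-safe, then for some such $\theta'$ the segment from $\theta$ to $\theta'$ meets $\mathcal Z$. By Proposition 4, the original measure of these points is at most
$$C(\deg\mathcal Z)^d\,\frac{\tau}{\min_ia_i}\prod_ia_i\le C(\deg\mathcal Z)^d\,\tau.$$
Sum over the pieces. The logarithmic factor is absorbed by applying Lemma 10 with a slightly larger $\gamma$. ∎
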